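# The Worst-Case Memory and Time Needed to Estimate or Obfuscate Part of a State Trajectory in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molloy and Nair showed that the smoother entropy of a partially observed Markov decision process (POMDP), which measures uncertainty about the whole state trajectory, can be minimised or maximised by dynamic programming on the belief state. We determine how far this extends when only a *label* of each state is to be estimated or concealed, and at most $m$ states share a label. Fix the number of states, let the stage costs be polynomially bounded in the horizon $T$, and allow an additive error of $T^\gamma$ for a fixed $\gamma\in[0,1)$. We show that a controller with a clock and $O(\log^{2m-1}T)$ bits of memory then suffices. It can be computed in time $\exp(O(\log^{2m-1}T))$ times a polynomial in the input length. For each $m\ge2$, we construct a single time-invariant POMDP with $2m+2$ states on which, for suitable time-varying control costs, the memory bound is tight up to a constant factor. Under the Exponential Time Hypothesis, the order of the exponent in the time bound cannot be improved either. All bounds hold for both estimation and obfuscation.

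**Index Terms.** POMDP, smoother entropy, finite-memory control, lower bounds.

## I. Introduction

The quantity that a controller must reveal or conceal is often only part of the state. A vehicle may need to hide its route but not its speed, and a tracker may need the sequence of regions that a target visits but not its operating mode. The other variables cannot be dropped from the model, since they are what makes the state Markov. The natural objective is then the conditional entropy of a trajectory of labels, each a function of the state. Although this looks like a small change to the smoother entropy of [1], we show that it changes the order of the memory and computation that control requires.

### A. Related Work

Molloy and Nair [1] wrote the smoother entropy as a sum of functions of the belief state. They obtained concave belief-state formulations of its minimisation and maximisation, and solved these with bounded error by the method of [2]. They later added the entropy of the measurements and controls [3]. These derivations use the Markov property of the trajectory being estimated, which a label trajectory generally lacks. Secrets attached to a single time have been handled by state augmentation [4] and by policy gradients [5], [6].

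Blackwell [7] described the entropy of a function of a Markov chain through a distribution over beliefs. Such distributions also serve as states in dynamic programmes for feedback capacity, as in the recent work of Charalambous, Louka and Stavrou [8]. We use the same device. It gives an infinite-dimensional information state, and our question is how much of that state must be kept.

Standard POMDPs are PSPACE-hard [9], and observable POMDPs have quasi-polynomial complexity under the Exponential Time Hypothesis (ETH) [10]. Those lower bounds let the number of states grow. Trade-offs between memory and performance for standard POMDPs are studied in [11]. We know of no earlier bounds of the present kind for the entropy of a label trajectory.

Several of our tools have known sources. Planning on a cover of the information states follows [12], [13]. Counting analytic functions by their Taylor coefficients goes back to Kolmogorov and Tikhomirov [14]. Our time lower bound passes through norm maximisation over a zonotope, and is in the spirit of the ETH bounds for zonotope problems of Froese et al. [15]. We give a direct reduction because we need the dimension and the number of generators to grow at linked rates.

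### B. Contributions

Let $m$ be the largest number of states with a common label, so that $m=1$ is the setting of [1]. For a fixed number of states, polynomially bounded costs, and error $T^\gamma$ with fixed $\gamma\in[0,1)$, we establish:

1. Upper bounds of $O(\log^{2m-1}T)$ bits of memory and, up to a polynomial factor, $\exp(O(\log^{2m-1}T))$ time (Theorem 3.1);
2. An unconditional worst-case lower bound of $\Omega(\log^{2m-1}T)$ bits for each $m\ge2$ (Theorem 5.1); and,
3. The impossibility, under ETH, of approximating the optimal value in time $\exp(o(\log^{2m-1}T))$ for each $m\ge2$ (Theorem 5.2).

Both lower bounds use one fixed system for each $m$, in which only the horizon and the time-varying control costs change. For $m=2$ this system has six states. Its smoother entropy can be optimised with $O(\log T)$ bits in polynomial time. Its label entropy needs $\Theta(\log^3T)$ bits in the worst case and, under ETH, cannot be optimised in time $T^{o(\log^2T)}$.

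### C. Paper Organisation

Section II poses the problem and Section III proves the upper bounds. Section IV constructs the system, from which Section V derives the lower bounds. Section VI interprets the results and Section VII concludes.

### D. Notation

We write $X^k$ for a sequence up to time $k$, and $X_j^k$ for its part from time $j$. Logarithms are natural. The vectors $e_i$ are the unit vectors, $\mathbf 1$ is the all-ones vector, and $\delta_a$ is a point mass at $a$. Quotients of vectors are taken coordinatewise.

Let $f(s)\triangleq s\log s$ with $f(0)=0$. Then
$$f(st)=sf(t)+tf(s)\quad(s,t\ge0),\tag{1}$$
$$|f(s)-f(t)|\le2|s-t|^{1/2}\quad(s,t\in[0,2]),\tag{2}$$
where (2) follows from Cauchy–Schwarz and $\int_0^2(f')^2<4$. Implied constants depend only on the number of states and, where it appears, on $\gamma$.

## II. Problem Formulation and Solution Approach

### A. Estimation or Obfuscation of a Label Trajectory

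Consider a POMDP with finite state, control and measurement sets $\mathcal X,\mathcal U,\mathcal Y$. Let $N_x=|\mathcal X|$ and let $\Delta$ be the probability simplex on $\mathcal X$. The initial state has pmf $\rho$, and for $k\ge0$,
$$p(X_{k+1}=x\mid X_k=\bar x,U_k=u)=A^{x,\bar x}(u),$$
$$p(Y_{k+1}=y\mid X_{k+1}=x,U_k=u)=B^{x,y}(u).$$
A policy $\mu$ selects $U_k$ from $(Y^k,U^{k-1})$, possibly at random.

The *label* is $Z_k\triangleq\phi(X_k)$ for a given map $\phi$, and $m\triangleq\max_z|\phi^{-1}(z)|$. The controller does not observe the labels. We study
$$\inf_\mu\ \beta H_\mu(Z^T\mid Y^T,U^{T-1})+E_\mu\Big[c_T(X_T)+\sum_{k=0}^{T-1}c_k(X_k,U_k)\Big],\tag{3}$$
where $|c_k|\le C$ for some $C\ge2$. Estimation corresponds to $\beta=1$ and obfuscation to $\beta=-1$. Other nonzero weights follow by rescaling. When $\phi$ is injective, the entropy in (3) is the smoother entropy.

The pointwise entropy $H(Z^T\mid y^T,u^{T-1})$ does not depend on the policy. The objective is therefore linear under mixing of policies, and some deterministic policy is optimal. A policy is *$\epsilon$-optimal* if its objective is within $\epsilon$ of (3).

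A *$K$-bit controller* has a memory $S_k$ with at most $2^K$ values, and operates by
$$U_k=\mu_k(S_k),\qquad S_{k+1}=\chi_k(S_k,Y_{k+1}).$$
The maps may depend on time. They and $S_0$ may also depend on a random seed that is independent of the system. Neither the clock nor the seed counts as memory. The entropy in (3) remains conditioned on the full record.

### B. Solution Approach

An observer who also saw the labels would hold a belief supported on at most $m$ states. The controller needs the conditional law of this belief. We show that, at accuracy $e^{-L}$, this law matters only through $O(L^{2m-2})$ moments of $O(L)$ bits each, together with its mean. We then build a system that can write $L^{2m-2}$ integers of order $L$ bits into this law and later read them through the label entropy.

## III. Information-State Form and Upper Bounds

In this section, we derive a recursion for (3) and compress its state.

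### A. Information-State Form

Let $\Delta_\phi\subset\Delta$ consist of the pmfs supported on a single set $\phi^{-1}(z)$. An *information state* is a finitely supported probability measure $\nu$ on $\Delta_\phi$. Its mean $\bar\nu$ plays the role of the usual belief state.

Draw $b\sim\nu$ and $X_k\sim b$. From time $k$, run a deterministic policy $\mu$ that depends only on the subsequent measurements. Define
$$Q_k^\mu(\nu)\triangleq\beta\big[H(Z_{k+1}^T,Y_{k+1}^T\mid b)-H(Y_{k+1}^T)\big]+E\Big[c_T(X_T)+\sum_{j=k}^{T-1}c_j(X_j,U_j)\Big],$$
where the first entropy is averaged over $b$. Let $\nu_0$ be the law of $p(X_0=\cdot\mid Z_0)$. By the chain rule, the objective in (3) equals $\beta H(Z_0)+Q_0^\mu(\nu_0)$.

For a first control $u$, let $\Gamma(\nu,u,y)$ be the conditional law of $p(X_{k+1}=\cdot\mid b,Z_{k+1},Y_{k+1})$ given $Y_{k+1}=y$. Also let
$$r_k(\nu,u)\triangleq\beta\big[H(Z_{k+1},Y_{k+1}\mid b)-H(Y_{k+1})\big]+E[c_k(X_k,u)].$$

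**Lemma 3.1.** *If $\mu$ starts with $u$ and continues with $\mu_y$ after measurement $y$, then*
$$Q_k^\mu(\nu)=r_k(\nu,u)+\sum_yp(y\mid\bar\nu,u)\,Q_{k+1}^{\mu_y}(\Gamma(\nu,u,y)).\tag{4}$$
*Moreover, for each $k$ and $\mu$ there is a representation*
$$Q_k^\mu(\nu)=\langle\alpha,\bar\nu\rangle-\beta\sum_os_o\int f(\langle w_o,b\rangle)\,\nu(db)+\beta\sum_os'_of(\langle w'_o,\bar\nu\rangle)\tag{5}$$
*valid for all $\nu$. Here $\|\alpha\|_\infty=O(TC)$, the vectors $w_o,w'_o$ lie in $\Delta$, and the weights are nonnegative with $\sum s_o=\sum s'_o=N_x$.*

*Proof:* Equation (4) follows by applying the chain rule to both entropies in $Q_k^\mu$.

For (5), let $W$ be a channel from $\mathcal X$ to a finite set. Write the likelihood vector of output $o$ as $s_ow_o$ with $w_o\in\Delta$, so that $\sum s_o=N_x$. By (1), the output entropy under input pmf $b$ is
$$H(Wb)=\sum_xb(x)\Big[H(We_x)+\sum_os_of(w_o(x))\Big]-\sum_os_of(\langle w_o,b\rangle).$$
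Apply this to the channels from $X_k$ to $(Z_{k+1}^T,Y_{k+1}^T)$ and from $X_k$ to $Y_{k+1}^T$. Their values of $H(We_x)$ differ by at most $T\log N_x$, and each inner sum is at most $N_x$ in magnitude. The expected cost is linear in $\bar\nu$ with coefficients at most $(T+1)C$ in magnitude. Collecting the linear terms gives $\alpha$. ∎

### B. Compression of the Information State

**Lemma 3.2.** *For each integer $n\ge1$ there are $O(n^{2m-2})$ functions $\Phi_j:\Delta_\phi\to[0,1]$ with the following property. For every $w\in\Delta$, the function $b\mapsto f(\langle w,b\rangle)$ is uniformly within $O(2^{-n/2})$ of a linear combination of the $\Phi_j$ whose coefficients have absolute sum at most $e^{O(n)}$.*

*Proof:* Treat each label separately, restricting vectors to its $r\le m$ states. Replace $b$ by $\tilde b=b+2^{-n}\mathbf 1$. By (2), this causes an error of at most $2^{1-n/2}$.

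Let $d_i$ be the power of two with $d_i/2<\tilde b_i\le d_i$. All $d_i$ lie in $[2^{-n},2]$, and the largest is at least $1/m$. The values of $d$ therefore divide the beliefs into $O(n^{r-1})$ cells.

On one cell, put $t_i=1-\tilde b_i/d_i\in[0,1/2)$ and $s=\langle w,d\rangle\le2$. The case $s=0$ is trivial. Otherwise $\langle w,\tilde b\rangle=s(1-t)$, where $t=\sum_i(w_id_i/s)t_i\in[0,1/2)$. Hence
$$f(\langle w,\tilde b\rangle)=(1-t)f(s)-s(1-t)\sum_{l\ge1}t^l/l.$$
Truncating the series after $n$ terms causes an error of at most $2^{1-n}$.

The sum $\sum_id_it_i$ is constant on the cell. Use this to eliminate the variable with the largest $d_i$. Then $t$ is affine in the other $r-1$ variables, with coefficients of absolute sum at most $2m$. The truncation is thus a polynomial of degree at most $n+1$ in those variables, with coefficient sum $e^{O(n)}$.

Take the $\Phi_j$ to be these $O(n^{r-1})$ monomials multiplied by the indicator of the cell, over all cells and labels. ∎

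**Lemma 3.3.** *For $0<\delta\le1/2$, each information state can be given a signature of $O(\log^{2m-1}(1/\delta)+\log(TC))$ bits such that equal signatures imply $|Q_k^\mu(\nu)-Q_k^\mu(\nu')|\le\delta$ for all $k$ and $\mu$.*

*Proof:* Record $\bar\nu$ to precision $\zeta_1$ and each $\int\Phi_j\,d\nu$ to precision $\zeta_2$. By (2), (5) and Lemma 3.2, equal signatures give a difference of
$$O\big(TC\zeta_1+\sqrt{\zeta_1}+2^{-n/2}+e^{O(n)}\zeta_2\big).$$
This is at most $\delta$ for suitable $n=O(\log(1/\delta))$, $1/\zeta_1=O(TC/\delta^2)$ and $\log(1/\zeta_2)=O(\log(1/\delta))$. Counting the recorded bits gives the claim. ∎

### C. Bounded-Error Dynamic Programming

**Theorem 3.1.** *Fix $N_x$, let $0<\epsilon\le T/2$, and put*
$$K^*\triangleq\log^{2m-1}(T/\epsilon)+\log(TC).$$
*For $\beta=\pm1$, problem (3) has a deterministic $\epsilon$-optimal controller with $O(K^*)$ bits. For rational data, such a controller, and the optimal value to within $\epsilon$, can be computed in time $e^{O(K^*)}$ times a polynomial in the input length.*

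*Proof:* Let $\delta=\epsilon/(6T)$. We *round* an information state by moving each atom, within its label, to a nearby pmf with coordinates in $q^{-1}\mathbb Z$. We then round the weights to a pmf with entries in $q^{-m-1}\mathbb Z$. The result has $O(q^m)$ atoms and can be coupled to the original with expected $\ell^1$ distance $O(1/q)$. By (2) and (5), an integer $q=O(TC/\delta^2)$ ensures that every $Q_k^\mu$ changes by at most $\delta$.

Set $\mathcal N_0=\{\nu_0\}$. Given $\mathcal N_k$, compute and round $\Gamma(\nu,u,y)$ for all $\nu\in\mathcal N_k$, all $u$, and all $y$ of positive probability. Form $\mathcal N_{k+1}$ by keeping one result for each signature that occurs. Write $\nu^{u,y}$ for the retained representative, chosen arbitrarily when $y$ has probability zero. Then $|\mathcal N_k|\le e^{O(K^*)}$. Replacing $\Gamma(\nu,u,y)$ by $\nu^{u,y}$ changes every $Q_{k+1}^\mu$ by at most $2\delta$.

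Compute $\hat r_k$ within $\delta$ of $r_k$. Starting from $\hat V_T(\nu)=\langle c_T,\bar\nu\rangle$, solve
$$\hat V_k(\nu)=\min_u\Big\{\hat r_k(\nu,u)+\sum_yp(y\mid\bar\nu,u)\,\hat V_{k+1}(\nu^{u,y})\Big\},\qquad\nu\in\mathcal N_k.$$
The controller stores an element $\nu$ of $\mathcal N_k$, applies a minimising $u$, and moves to $\nu^{u,y}$. Let $\hat\mu_\nu$ be this controller started from $\nu$. Backward induction with (4) gives, for every $\mu$,
$$Q_k^{\hat\mu_\nu}(\nu)-3\delta(T-k)\le\hat V_k(\nu)\le Q_k^\mu(\nu)+3\delta(T-k).$$
At $k=0$, this shows that the controller is $\epsilon$-optimal and that $\beta H(Z_0)+\hat V_0(\nu_0)$ is within $\epsilon/2$ of (3).

The computation uses rational arithmetic and approximate logarithms. Because the representatives are rounded, all bit lengths are polynomial in $q$, $T$ and the input length. The time bound follows. ∎

## IV. A POMDP Whose Label Entropy Evaluates Bilinear Forms

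In this section, we fix $m\ge2$ and construct the system used in both lower bounds.

### A. The Effect of a Swap on Entropy

Let $\Sigma$ exchange coordinates 1 and 2. For $a,b\in\mathbb R_+^m$, define the symmetric *bracket*
$$[a,b]\triangleq\tfrac12\big(f(\langle a,b\rangle)-f(\langle a,\Sigma b\rangle)\big).$$

A *combination* is a finite sum $\lambda=\sum_lt_l\delta_{a_l}$ with $t_l\in\mathbb R$ and $a_l\in\mathbb R_+^m$. Its *size* is $\sum_l|t_l|\,\|a_l\|_1$. It is *balanced* if $\sum_lt_l(a_l-\Sigma a_l)=0$. We extend the bracket bilinearly to combinations.

**Lemma 4.1.** *The following replacements and their reverses preserve balance, and preserve the bracket with any balanced combination:*

*i) $t\delta_{sa}$ by $ts\,\delta_a$, where $s\ge0$; and,*

*ii) $-t\delta_a$ by $t\delta_{\Sigma a}$.*

*Proof:* Neither changes $\sum_l t_l(a_l-\Sigma a_l)$. For ii), note that $[\Sigma a,b]=-[a,b]$. For i), equation (1) gives $[sa,b]-s[a,b]=\tfrac12f(s)\langle a,b-\Sigma b\rangle$, which sums to zero against a balanced combination. ∎

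For $\theta\in[0,1]^m$ with largest coordinate 1, define the *probe*
$$\kappa(\theta)\triangleq\delta_\theta+\sum_i(1-\theta_i)\delta_{e_i}.$$
Its first moment is $\mathbf 1$, so it is balanced. Replacement ii) turns $-\kappa(\theta)$ into $\kappa(\Sigma\theta)$.

**Lemma 4.2.** *Let $L$ be odd, $D\triangleq L^{2m-2}$ and $n\ge1$. There are balanced combinations $\lambda_1,\dots,\lambda_D$ and $\kappa_1,\dots,\kappa_D$ such that*
$$\big|[\lambda_i,\kappa_j]-\mathbb 1\{i=j\}\big|\le2^{-n}.$$
*Each $\lambda_i$ has at most $(2L)^m$ terms and size $e^{O(L)}$. Each $\kappa_j$ is a linear combination of $D$ probes with coefficients of magnitude at most $e^{O(L)}$. All data are rational and computable in time polynomial in $L$ and $n$.*

*Proof:* We use a Fejér-type polynomial to make a matrix of brackets diagonally dominant, and then invert it.

*Step 1: A narrow bump.* With $\mathsf C_L$ the Chebyshev polynomial of degree $L$, define
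$$P(x)\triangleq x(1-x)\left(\frac{\mathsf C_L(2x-1)}{L(2x-1)}\right)^2=\sum_{l=1}^{2L}P_lx^l.$$
This is a polynomial because $L$ is odd. The Chebyshev recurrence gives $\sum_l|P_l|\le e^{O(L)}$.

Put $g(t)=e^{-t/m}P(2^{-e^t})$ and $\omega(t)=(1+|t|)^{-2}$. We claim that
$$0\le g(t)\le O(\omega(Lt))\ \text{ for all }t,\qquad g(t)=\Omega(1)\ \text{ for }|t|\le1/L.\tag{6}$$
Write $x=2^{-e^t}$ and $v=2x-1$. Then $\Omega(\min\{|t|,1\})\le|v|\le|t|$. Also $e^{-t/m}x(1-x)\le e^{-|t|/2}$, using $1-x\le e^t$ for $t<0$ and $x\le2^{-1-t}$ for $t\ge0$.

Since $\mathsf C_L(\sin\varphi)=\pm\sin L\varphi$, the ratio $|\mathsf C_L(v)/(Lv)|$ is at most $\min\{1,1/(L|v|)\}$. It is at least $2/\pi$ when $|v|\le1/L$. These estimates give (6), on treating $|t|\le1$ and $|t|>1$ separately.

*Step 2: Combinations that produce the bump.* For $\theta\in(0,\infty)^m$, let
$$\lambda_\theta\triangleq\sum_{\mathbf l\in\{1,\dots,2L\}^m}P_{l_1}\cdots P_{l_m}\,\delta_{\mathbf l/\theta}.$$
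Its Laplace transform at $b$ is $\prod_iP(e^{-b_i/\theta_i})$. This vanishes to order $m\ge2$ at $b=0$, because $P(1)=0$. Hence $\lambda_\theta$ has zero mass and zero first moment, and in particular is balanced.

For $s>0$,
$$f(s)=s-1+\int_0^\infty\big(e^{-rs}-e^{-r}+(s-1)re^{-r}\big)\frac{dr}{r^2},$$
since both sides vanish at $s=1$ and have derivative $1+\log s$. The terms affine in $s$ are annihilated by $\lambda_\theta$. Thus, for nonzero $b\in\mathbb R_+^m$,
$$\int f(\langle a,b\rangle)\,\lambda_\theta(da)=\Psi(b/\theta),\qquad\Psi(v)\triangleq\int_0^\infty\prod_iP(e^{-rv_i})\,\frac{dr}{r^2}.\tag{7}$$
The function $\Psi$ is nonnegative, and it vanishes if any coordinate of $v$ is zero. If $\sum_is_i=0$, the substitution $r=e^t\log2$ gives
$$\Psi(e^{s_1},\dots,e^{s_m})=\frac1{\log2}\int_{\mathbb R}\prod_ig(t+s_i)\,dt.\tag{8}$$
In particular, $\Psi(\mathbf 1)=\Theta(1/L)$ by (6).

*Step 3: Diagonal dominance.* Let $q=(1+1/L)^\Lambda$ for an integer $\Lambda\ge2$, and let $h=L\log q\in[\Lambda/2,\Lambda]$. Let $\mathbb Z_0^m$ be the set of integer vectors with zero sum, and write $q^{\mathbf j}=(q^{j_1},\dots,q^{j_m})$.

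The map $\mathbf j\mapsto(j_i-j_m)_{i<m}$ is injective on $\mathbb Z_0^m$. Therefore (6) and (8) give
$$\sum_{\mathbf j\in\mathbb Z_0^m\setminus\{0\}}\Psi(q^{\mathbf j})\le O(1/L)\sum_{\mathbf l\in\mathbb Z^{m-1}\setminus\{0\}}\int\omega(t)\prod_{i<m}\omega(t+hl_i)\,dt.$$
We have $\sum_{l\in\mathbb Z}\omega(t+hl)<4$ for every $t$. One of $|t|$ and $|t+s|$ is at least $|s|/2$, so also
$$\int\omega(t)\omega(t+s)\,dt\le4\omega(s/2)\le16/s^2.$$
Choose a nonzero coordinate of $\mathbf l$ and sum freely over the others. This bounds the last sum by $64(m-1)4^{m-2}/h^2$. We may therefore fix $\Lambda$, depending only on $m$, so that
$$\sum_{\mathbf j\in\mathbb Z_0^m\setminus\{0\}}\Psi(q^{\mathbf j})\le\tfrac12\Psi(\mathbf 1).\tag{9}$$

*Step 4: Inversion.* Let
$$\mathcal G\triangleq\{q^{\mathbf j}:\mathbf j\in\mathbb Z_0^m,\ -L^2\le j_2,\dots,j_m\le-1\}.$$
This set has $D$ elements, with coordinates between $e^{-O(L)}$ and $e^{O(L)}$. In each element only the first coordinate exceeds 1, so $\mathcal G$ and $\Sigma\mathcal G$ are disjoint. For $\theta,\theta'\in\mathcal G$, Lemma 4.1 and (7) give
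$$G_{\theta\theta'}\triangleq[\lambda_\theta,\ \theta'_1\kappa(\theta'/\theta'_1)]=\tfrac12\big(\Psi(\theta'/\theta)-\Psi((\Sigma\theta')/\theta)\big).$$
For fixed $\theta$, the $2D$ arguments on the right are distinct points $q^{\mathbf j}$ with $\mathbf j\in\mathbb Z_0^m$. By (9), $G=\tfrac12\Psi(\mathbf 1)(\mathrm{Id}+E)$, where every absolute row sum of $E$ is at most $1/2$. Hence $G$ is invertible and $\|G^{-1}\|_\infty=O(L)$.

Take the $\lambda_i$ to be the $\lambda_\theta$ with $\theta\in\mathcal G$, and take
$$\kappa_j=\sum_{\theta'\in\mathcal G}(G^{-1})_{\theta'j}\,\theta'_1\kappa(\theta'/\theta'_1).$$
These give the identity matrix exactly. Only the entries of $G^{-1}$ may be irrational, and rounding them to $n+O(1)$ binary places gives the stated accuracy. Each entry of $G$ is a sum of polynomially many rational multiples of logarithms of rationals. With the bound on $G^{-1}$, this makes the rounding computable in polynomial time. ∎

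### B. The System and Its Routines

The system $\mathsf P_m$ has states $0,1,\dots,m$ and $0',1',\dots,m'$, and starts at $0$. Its three labels are *outside* $\{0,0'\}$, the *store* $\{1,\dots,m\}$, and the *workspace* $\{1',\dots,m'\}$. We also write $\Sigma$ for the map that swaps states 1 and 2.

For each map $\mathcal X\to\mathcal X$ and each $p\in\{1/m,1/2,1\}$, there is a control that applies the map with probability $p$ and otherwise does nothing. These controls always give the measurement 0.

There is one further control, the *coin*. With probability $1/2$ it sends each unprimed state $x$ to $(\Sigma x)'$, and it never moves a primed state. Its measurement is 1 exactly when the new state is primed.

We now describe three routines with a precision parameter $n$. Their ideal versions contain a few *exceptional* steps that are not controls of $\mathsf P_m$. We remove these afterwards.

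*1) Split.* Suppose that two maps $\pi_0,\pi_1$ move every state of some set out of that set, and fix all other states. To apply $\pi_1$ with probability $t$ and $\pi_0$ otherwise, write
$$t=\sum_{j=1}^nt_j2^{-j}+2^{-n}t^*,\qquad t_j\in\{0,1\},\quad t^*\in[0,1].$$
At step $j$, apply $\pi_{t_j}$ with probability $1/2$. A final exceptional step applies $\pi_1$ with probability $t^*$ and $\pi_0$ otherwise.

*2) Write $(t,p)$.* Here $t\in[0,1]$ and $p$ is a pmf on $\{1,\dots,m\}$. Some $p_i$ is at least $1/m$, so $p=e_i/m+(1-1/m)p^*$ for a pmf $p^*$. Iterate this $mn$ times. It follows that $p$ is reached from some initial pmf by $mn$ controls of the form "with probability $1/m$, send the workspace to $i'$".

The routine moves state $0$ into the workspace with that initial pmf, which is an exceptional step. It then applies these $mn$ controls. Finally it splits the workspace between $i'\mapsto i$, with probability $t$, and $i'\mapsto0$.

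Stored states are untouched, and state $0$ enters the store with probability $t$. Given any label sequence along which it enters, the new state has pmf $p$.

*3) Read $(t,\theta)$.* Here $t\in[0,1/2]$ and $\theta\in[0,1]^m$, with $\theta_{i^*}=1$ for some $i^*$. The routine consists of rounds.

A round of depth $j$ moves the store to the workspace by $i\mapsto i'$. It then applies $i'\mapsto i$ with probability $1/2$, repeated $j$ times. A stored state is thus *selected*, meaning left in the workspace, with probability $2^{-j}$. The labels so far are independent of its index.

Next, for each $i\ne i^*$ in turn, the round splits $i'$ between $(i^*)'$, with probability $\theta_i$, and $0$. Finally it sends $(i^*)'$ to $0$. Given selection, an exit at this last step has likelihood vector $\theta$. Exits during the split of $i'$ have likelihood vectors proportional to $e_i$, with sum $(1-\theta_i)e_i$. The round therefore realises the probe $\kappa(\theta)$.

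To obtain total selection probability $t$, factor
$$1-t=(1-t^*)\prod_l(1-2^{-j_l}),\qquad j_l\le n,\quad 0\le t^*<2^{-n}.$$
To do so, repeatedly take the largest $2^{-j}\le t$ and replace $t$ by $(t-2^{-j})/(1-2^{-j})\le2t/3$. This needs at most $2n$ factors. Run one round for each $j_l$, and a last round in which an exceptional step selects with probability $t^*$.

*Removing the exceptional steps.* Replace the last step of each split by $\pi_0$, the first step of each write by $0\mapsto1'$, and each exceptional selection by the identity. Under the natural coupling, each replacement alters the labels or the routine's final state with probability at most $2^{-n}$. For the first step of a write, this holds because $(1-1/m)^{mn}\le2^{-n}$. Every routine has $O(n^2)$ steps and still ends in an unprimed state.

### C. Evaluation of Bilinear Forms

An *episode* is a control sequence, without the coin, that has $I+I'$ open positions called *switches*. At each switch the state is unprimed, and either $\Sigma$ or the identity is applied. The episode takes state $0$ back to $0$ for all such choices.

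For $g\le I$, let $\sigma_g=-1$ if switches $g,\dots,I$ contain an odd number of swaps, and $\sigma_g=1$ otherwise. For $h\le I'$, define $\tau_h$ likewise from switches $I+1,\dots,I+h$. The choices correspond bijectively to the sign vectors $(\sigma,\tau)$. Let $H(\sigma,\tau)$ be the entropy of the episode's label sequence.

**Proposition 4.1.** *Let $L$ be odd and $D=L^{2m-2}$. Let $v_1,\dots,v_I,w_1,\dots,w_{I'}\in\mathbb Z^D$, where $I$, $I'$ and all entries are at most $e^{O(L)}$ in magnitude. Then there are an episode of $\mathsf P_m$ of length $T_0\le e^{O(L)}$, a rational $\eta\in[e^{-O(L)},1]$, and a real $H_0$ such that*
$$\Big|H(\sigma,\tau)-H_0+\eta\Big\langle\sum_g\sigma_gv_g,\sum_h\tau_hw_h\Big\rangle\Big|\le\frac\eta4\tag{10}$$
*for all $\sigma,\tau$. The episode and $\eta$ are computable in time $e^{O(L)}$.*

*Proof:* Using Lemma 4.2, form the balanced combinations
$$\mathsf a_g=\xi\sum_iv_g(i)\lambda_i,\qquad\mathsf b_h=\xi\sum_jw_h(j)\kappa_j.$$
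By Lemma 4.1, we may rewrite each $\mathsf a_g$ as $\sum_lr_l\delta_{p_l}$ with pmfs $p_l$, and each $\mathsf b_h$ as $\sum_lr'_l\kappa(\theta^{(l)})$. All weights are then nonnegative and the brackets are unchanged. Choose a power of two $\xi\in[e^{-O(L)},1]$, independent of $n$, so that the weights of all the $\mathsf a_g$ total at most $1/4$, and likewise for the $\mathsf b_h$. Put $\eta=\xi^2$.

The ideal episode has two phases.

- *Writing.* For each $g$, run one write routine for each term of $\mathsf a_g$, followed by switch $g$. After switch $I$, run a write with $t=1$ and uniform $p$. Call the resulting stored state $X^*$.
- *Reading.* For each $h$, apply switch $I+h$, followed by one read routine for each term of $\mathsf b_h$. Finally send the store to $0$.

For a term of weight $r$, the routine uses $t=r/(1-r^-)$, where $r^-$ is the total weight of the earlier terms in its phase. Its unconditional entry or selection probability is then $r$.

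Associate with each label history of the writing phase the vector $a(i)=p(\text{history},X^*=i)$. Associate with each label sequence of the reading phase the vector $b(i)=p(\text{sequence}\mid X^*=i)$. By the Markov property, the label entropy is
$$-\sum_{a,b}f(\langle a,b\rangle).\tag{11}$$

First suppose that there are no swaps. The histories that enter the store during a term $r_l\delta_{p_l}$ have vectors proportional to $p_l$, with sum $r_lp_l$. Similarly, the sequences that exit during a term $r'_l\kappa(\theta^{(l)})$ divide each weighted vector of that probe into proportional parts. By Lemma 4.1, the sum of $[a,b]$ over entries during $\mathsf a_g$ and exits during $\mathsf b_h$ is $[\mathsf a_g,\mathsf b_h]$.

Now allow swaps. The vectors of entries during $\mathsf a_g$ are multiplied by $\Sigma$ exactly when $\sigma_g=-1$. Since selection does not depend on the stored index, the vectors of exits during $\mathsf b_h$ are multiplied by $\Sigma$ exactly when $\tau_h=-1$. The corresponding value of $f$ in (11) becomes
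$$\tfrac12\big(f(\langle a,b\rangle)+f(\langle a,\Sigma b\rangle)\big)+\sigma_g\tau_h[a,b].$$
The vectors from the last write and the final exit are proportional to $\mathbf 1$, so their terms do not depend on the signs. The ideal entropy is therefore
$$H_0-\sum_{g,h}\sigma_g\tau_h[\mathsf a_g,\mathsf b_h]$$
for a constant $H_0$. By Lemma 4.2, this sum is within $\eta e^{O(L)}2^{-n}$ of the bilinear term in (10).

The episode has length $T_0\le e^{O(L)}n^2$. Removing the exceptional steps changes the label sequence with probability at most $\varepsilon_0=T_02^{-n}$. For $\varepsilon_0\le1/2$, Fano's inequality [16] bounds the change in entropy by $\varepsilon_0T_0\log3$ plus the binary entropy of $\varepsilon_0$. A sufficiently large $n=O(L)$ makes each of the two errors at most $\eta/8$. All parameters are rational and all digits are found by exact arithmetic, which gives the time bound. ∎

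## V. Lower Bounds on Memory and Time

In this section, we use the costs in (3) only to impose a schedule on $\mathsf P_m$. Given nonempty sets $\mathcal U_k$ of allowed controls, let
$$c_k(x,u)=2T\,\mathbb 1\{u\notin\mathcal U_k\},\qquad c_T=0.\tag{12}$$

**Lemma 5.1.** *Under (12), every policy or $K$-bit controller for $\mathsf P_m$ can be replaced by one that uses only allowed controls, with no more memory and no greater objective.*

*Proof:* Replace each forbidden output by an allowed one. The two records agree unless a forbidden output occurs. On that event the original pays at least $2T$, whereas the pointwise label entropies differ by at most $T\log3<2T$. ∎

### A. Memory

**Theorem 5.1.** *For each $m\ge2$ there are constants $C_1,C_2>0$ with the following property. Let $\beta=\pm1$, $\epsilon\ge1$ and $T\ge C_1\epsilon$. Then there are costs of the form (12) for which every $\epsilon$-optimal $K$-bit controller of $\mathsf P_m$, deterministic or randomised, has*
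$$K\ge C_2\log^{2m-1}(T/\epsilon).$$

*Proof:* Let $L\ge3$ be odd and $M=2^L$. Index the coordinates of $\mathbb Z^D$ by $0,\dots,D-1$. Apply Proposition 4.1 to the following vectors.

- The $v_g$ are one copy of $e_0$ and $M$ copies of each $e_j$ with $j\ge1$.
- The $w_h$ are $e_0$ and all $e_j-te_0$ with $j\ge1$, $t$ odd and $|t|<M$.

Replace each writing switch by the coin, followed by the control that removes primes. This performs a swap with probability $1/2$, independently of the past, and reports the outcome. Given that outcome, the two steps add no label entropy. At each reading switch, allow both $\Sigma$ and the identity. At every other time, allow only the prescribed control.

Let $T_0$ now denote the length of this sequence. Schedule $\lfloor T/T_0\rfloor$ copies of it, followed by identity controls. Given the record, the copies are independent, so their entropies add. By Lemma 5.1, we may assume that the controller follows the schedule.

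In each copy $\sigma$ is uniform. Put $s=\sum_g\sigma_gv_g$. Then $s_0=\pm1$, and the other coordinates are independent sums of $M$ random signs. Since $\binom M{M/2}2^{-M}\le M^{-1/2}$, each value of $s$ has probability at most $2^{-L(D-1)/2}$.

Every $\langle s,w_h\rangle$ is odd. Hence $\beta\sum_h\tau_h\langle s,w_h\rangle$ has the unique maximiser
$$\tau_h^*(s)=\beta\operatorname{sign}\langle s,w_h\rangle,$$
and every other $\tau$ gives a value smaller by at least 2. By (10), any other $\tau$ increases the objective by at least $\eta$. A policy with full memory can always play $\tau^*(s)$.

The map $s\mapsto\tau^*(s)$ is injective. The sign for $e_0$ gives $s_0$, and the remaining signs locate each $s_j$ among the odd thresholds.

Fix the controller's seed, which is independent of $s$. All measurements in the reading phase are 0, so $\tau$ is determined by the memory at the start of that phase. At most $2^K$ values of $s$ can therefore receive the response $\tau^*(s)$. If $K\le L(D-1)/2-1$, the response is wrong with probability at least $1/2$ in every copy. For $T\ge T_0$, the excess objective is then at least
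$$\frac\eta2\Big\lfloor\frac T{T_0}\Big\rfloor\ge\frac{\eta T}{4T_0}.$$

There is a constant $C_3$ with $4T_0/\eta\le e^{C_3L}$ for all $L$. Choose the largest odd $L$ with $e^{C_3L}<T/\epsilon$, which is at least 3 if $C_1$ is large. Then $T\ge T_0$ because $\epsilon\ge1$, and the excess is greater than $\epsilon$. An $\epsilon$-optimal controller must therefore have
$$K>\tfrac12L(L^{2m-2}-1)-1=\Omega\big(\log^{2m-1}(T/\epsilon)\big).\qquad∎$$

### B. Time

ETH asserts that 3-SAT on $N$ variables cannot be decided in time $2^{o(N)}$. It implies that 3-colourability of graphs with $N$ vertices cannot be decided in time $2^{o(N)}$ [17].

**Theorem 5.2.** *Assume ETH, and fix $m\ge2$, $\beta=\pm1$ and $\gamma\in[0,1)$. No algorithm, given $T$ and costs of the form (12), computes the value of (3) for $\mathsf P_m$ to within $T^\gamma$ in time $\exp(o(\log^{2m-1}T))$.*

*Proof:* Take a graph with $N$ vertices. Let $L\ge3$ be the least odd integer with $(D-2)L\ge N$, so that $L^{2m-1}=O(N)$. After adding isolated vertices, divide the graph into $d=D-2$ groups of $L$ vertices.

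Put $M=3^L$ and encode a colouring of group $j$ by $x_j\in\{0,\dots,M-1\}$. For $i<j$, let $\psi_{ij}(Mx_i+x_j)$ be 1 if the colouring of the union of groups $i$ and $j$ is proper, and 0 otherwise. The graph is 3-colourable exactly when
$$\psi^*\triangleq\max_x\sum_{i<j}\psi_{ij}(Mx_i+x_j)$$
equals $\binom d2$.

*Step 1: A bilinear form that determines $\psi^*$.* Define
$$F(x)=\sum_{i<j}\big[\psi_{ij}(Mx_i+x_j)+(Mx_i+x_j)^2+(Mx_i-x_j)^2\big].$$
The cross terms cancel, so $F=\sum_{i<j}\psi_{ij}+\sum_j\varrho_jx_j^2$ for positive integers $\varrho_j$.

The sequences $\psi_{ij}(t)+t^2$ and $t^2$ have nonnegative second differences. If an integer sequence $\varphi$ on an interval has second differences $\varphi''(r)$, then $2\varphi(t)-\sum_r\varphi''(r)|t-r|$ is affine with integer coefficients. Consequently, on $\{0,\dots,M-1\}^d$,
$$2F(x)=\ell_0(x)+\sum_{h\ge1}|\ell_h(x)|$$
for $e^{O(L)}$ affine forms $\ell_h$ with integer coefficients of magnitude at most $e^{O(L)}$.

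Introduce bits $z_{jl}$ for $1\le l<M$, and set
$$x_j=\sum_lz_{jl},\qquad q_j=\sum_l(2l-1)z_{jl}.$$
Then $q_j\ge x_j^2$, with equality when the ones come first. Add the coordinates $x_0=1$ and
$$x_{d+1}=C_0+\ell_0(x)-2\sum_j\varrho_jq_j,$$
where the integer $C_0\le e^{O(L)}$ makes $x_{d+1}$ nonnegative for all bits. We obtain
$$\sum_{h\ge1}|\ell_h(x)|+|x_{d+1}|=C_0+2\sum_{i<j}\psi_{ij}(Mx_i+x_j)-2\sum_j\varrho_j(q_j-x_j^2).$$
The maximum of this expression over the bits is $C_0+2\psi^*$.

The left side has the form $\sum_h|\langle\mathbf x,w_h\rangle|$, where $\mathbf x=(x_0,\dots,x_{d+1})$ and $w_h\in\mathbb Z^D$. Writing each bit as $(1+\sigma_g)/2$ gives $2\mathbf x=v_1+\sum_{g\ge2}\sigma_gv_g$ with $v_g\in\mathbb Z^D$. Attaching a sign to $v_1$ does not change the maximum, because all signs can be reversed together. Hence
$$\mathrm{OPT}\triangleq\max_{\sigma,\tau}\Big\langle\sum_g\sigma_gv_g,\sum_h\tau_hw_h\Big\rangle=2C_0+4\psi^*.\tag{13}$$

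*Step 2: Recovering OPT from (3).* Apply Proposition 4.1 to these vectors and schedule $R$ copies of the episode, so that $T=RT_0$. Since $\gamma<1$, some $R=e^{\Theta(L)}$ satisfies $T^\gamma\le R\eta/4$.

Form two instances. In the first, both choices are allowed at every switch. Reversing $\tau$ reverses the sign of the bilinear form. Thus Lemma 5.1 and (10) show that, for either $\beta$, the value is within $R\eta/4$ of
$$R(\beta H_0-\eta\,\mathrm{OPT}).$$
In the second, only the identity is allowed at the switches. Its value is within $R\eta/4$ of
$$R\Big(\beta H_0-\beta\eta\Big\langle\sum_gv_g,\sum_hw_h\Big\rangle\Big).$$

Approximating both values to within $T^\gamma$ and subtracting determines OPT to within 1. By (13), this determines $\psi^*$. The instances are built in time $e^{O(L)}=2^{o(N)}$, and $\log^{2m-1}T=O(N)$. An algorithm as in the statement would thus decide 3-colourability in time $2^{o(N)}$, contrary to ETH. ∎

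## VI. Operational Interpretations and Comparisons

In this section, we compare label entropy with the smoother entropy. Table I collects the bounds for error $T^\gamma$ and polynomially bounded costs. The number of states is fixed, and is at least $2m+2$ for the lower bounds. Polynomial factors in the input length are omitted.

**Table I. Worst-case requirements for estimation or obfuscation**

| States per label | Memory (bits) | Sufficient time | Time excluded by ETH |
|---|---|---|---|
| $1$ (smoother entropy) | $O(\log T)$ | $T^{O(1)}$ | – |
| $2$ | $\Theta(\log^3T)$ | $T^{O(\log^2T)}$ | $T^{o(\log^2T)}$ |
| $m\ge2$ | $\Theta(\log^{2m-1}T)$ | $T^{O(\log^{2m-2}T)}$ | $T^{o(\log^{2m-2}T)}$ |

The first row applies to $\mathsf P_m$ itself, with the same costs, when $\phi$ is replaced by the identity. The extra difficulty therefore comes from asking about less of the state.

The formulations in [1] and [4] use a recursively updated statistic of fixed dimension. By Theorem 5.1, a recursive statistic that serves for label entropy, stored to $O(\log T)$ bits per coordinate, needs $\Omega(\log^{2m-2}T)$ coordinates in the worst case. At that precision, no fixed augmentation of the state can restore a belief-state solution. On the other hand, Theorem 3.1 shows that the infinite-dimensional information state can always be compressed to polylogarithmic memory, without any mixing or observability assumption.

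The lower bounds are asymptotic and concern the worst case. They use time-varying control costs of size $2T$, which the formulation in [1] permits. We have not proved them for time-invariant costs.

## VII. Conclusion

The belief-state treatment of the smoother entropy depends on the whole state being the object of interest. When up to $m\ge2$ states share a label, the worst-case memory for either estimation or obfuscation is of order $\log^{2m-1}T$, under the conditions of Table I. Under ETH, the same order is optimal for the logarithm of the planning time. It remains open whether these exponents persist for time-invariant costs, and how far they fall when the dynamics mix rapidly.
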